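# A short convergence proof for inexact adaptive proximal gradient algorithms in nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Hoai, Hao and Yao for their inexact adaptive proximal gradient algorithms NIPG1 and NIPG2. The setting is theirs. The objective attains its minimum and is the sum of a closed convex function and a function with Lipschitz gradient whose derivative along segments is quasiconvex. The proof has two steps. A count shows that the stepsize is reduced only finitely often. After the last reduction, the linearized objective has an explicit affine minorant. This one inequality yields descent, square summability of the steps, stationarity of cluster points, and the $O(1/\sqrt K)$ residual bound with the original constant. When the smooth term is convex, it also yields convergence of the iterates and the $O(1/K)$ rate.

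**Keywords** inexact proximal gradient algorithms · adaptive stepsize · relative error · nonconvex composite optimization

**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 65K05

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb E}\ F(x):=f(x)+g(x) \tag{P}$$

on a finite-dimensional Euclidean space $\mathbb E$, under the following standing hypothesis.

**Assumption 1**

*(A1) The function $g:\mathbb E\to(-\infty,+\infty]$ is proper, closed and convex.*

*(A2) The function $f:\mathbb E\to(-\infty,+\infty]$ is proper and closed, has a convex domain, and is differentiable at every point of $\operatorname{dom}g\subset\operatorname{int}(\operatorname{dom}f)$. Its gradient is $L_f$-Lipschitz on $\operatorname{dom}g$.*

*(A3) The function $F$ attains its minimum $F_*$. The set of minimizers is denoted by $S^*$.*

The classical method for (P) is the proximal gradient iteration $x^{k+1}=\operatorname{prox}_{t_kg}(x^k-t_k\nabla f(x^k))$; see [2]. To run it, one must evaluate the proximal map and choose $t_k$. For convex problems, Bello-Cruz et al. [3] allowed a relative error in the proximal step and combined it with a line search. Hoai and Thai [5], building on [6], used exact proximal steps with an explicit adaptive stepsize. Hoai, Hao and Yao [4] brought these ideas together in the algorithms NIPG1 and NIPG2.

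The main result of [4] is its Theorem 4.1, on the nonconvex case. The proof given there, the only one we know of, rests on six lemmas and the closedness of the graph of the $\varepsilon$-subdifferential. The convex case [4, Theorem 5.1] requires a further inequality, derived separately. Yagishita and Ito [8] have a simple analysis of a related method based on the stepsize of Lan et al. [7]. That method uses exact proximal steps and nonincreasing stepsizes computed from function values, so its analysis does not cover NIPG.

We prove both theorems of [4], with the same assumptions and parameter ranges, from two short lemmas. The argument has the following features.

- The stepsize reductions are counted directly. Convergence of the stepsizes then follows from monotonicity.
- The error criterion is read as a statement about the linearized objective. It leads to a single inequality with a free point $z$, valid for nonconvex $f$. Taking $z=x^k$ gives descent, taking a limit gives stationarity, and taking $z\in S^*$ handles the convex case.
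- Only the definition of the $\varepsilon$-subdifferential and elementary calculus are used.

The counting is borrowed from [7,8], and the inequality is an inexact analogue of the fundamental prox-grad inequality [2, Theorem 10.16]. Remark 4.1 describes these debts and compares the proof with that of [4].

Section 2 fixes the definitions and Section 3 recalls the algorithms. Sections 4 and 5 treat the nonconvex and convex cases, and Section 6 concludes.

## 2 Preliminaries

Two definitions are needed.

**Definition 2.1 ($\varepsilon$-subdifferential)** For $\varepsilon\ge0$ and $x\in\operatorname{dom}g$, the set $\partial_\varepsilon g(x)$ consists of the vectors $u$ such that
$$g(z)\ge g(x)+\langle u,z-x\rangle-\varepsilon\qquad\forall z\in\mathbb E.$$
It is empty for $x\notin\operatorname{dom}g$. We write $\partial g=\partial_0g$.

**Definition 2.2 (Stationary points)** A point $x\in\operatorname{dom}g$ is *stationary* for (P) if $0\in\nabla f(x)+\partial g(x)$. It is an *$\eta$-approximate stationary point* if $w\in\nabla f(x)+\partial_\varepsilon g(x)$ for some $w$ and $\varepsilon\ge 0$ with $\max\{\|w\|,\varepsilon\}\le\eta$.

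Written out, stationarity of $x\in\operatorname{dom}g$ means
$$f(x)+\langle\nabla f(x),z-x\rangle+g(z)\ge F(x)\qquad\forall z\in\operatorname{dom}g. \tag{1}$$

## 3 The inexact adaptive proximal gradient (NIPG) algorithms

The two algorithms of [4] differ only in which of the following curvature measures they use:
$$A_1(x,y)=|\langle\nabla f(x)-\nabla f(y),x-y\rangle|,\qquad A_2(x,y)=\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.$$
For $x,y\in\operatorname{dom}g$ we have
$$A_1(x,y)\le A_2(x,y)\le L_f\|x-y\|^2. \tag{2}$$

---

**Algorithm 3.1** NIPG$\ell$, $\ell=1,2$ (Hoai, Hao and Yao [4])

**Step 0.** The data are $x^0\in\operatorname{dom}g$, $t_{-1}=t_0>0$, $\theta_1>1$, $\theta_2\ge1$, $0\le\tau<\frac12$, $0<c_1<c_0\le\frac12$, and a summable positive sequence $\{\gamma_k\}$. Start with $k=0$.

**Step 1.** Find $(\tilde x^k,v^k,\varepsilon_k)\in\mathbb E\times\mathbb E\times\mathbb R_+$ with
$$v^k\in t_k\nabla f(x^k)+t_k\partial_{\varepsilon_k}g(\tilde x^k)+\tilde x^k-x^k, \tag{3}$$
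$$g(\tilde x^k-v^k)-g(\tilde x^k)-\langle\nabla f(x^k),v^k\rangle+\frac{\theta_1}{t_k}\|v^k\|^2+(1+\theta_2)\varepsilon_k\le\frac{\tau}{t_k}\|x^k-\tilde x^k\|^2. \tag{4}$$

**Step 2.** Put $x^{k+1}=\tilde x^k-v^k$. Stop if $\tilde x^k=x^k$.

**Step 3.** If
$$A_\ell(x^k,x^{k+1})>\frac{c_0}{t_k}\|x^{k+1}-x^k\|^2, \tag{5}$$
put $t_{k+1}=c_1\|x^{k+1}-x^k\|^2/A_\ell(x^k,x^{k+1})$. Otherwise put $t_{k+1}=(1+\gamma_k')t_k$, where
$$\gamma_k'=\begin{cases}\min\{\gamma_k,\sqrt{1+t_k/t_{k-1}}-1\}&\text{if }t_k<t_{k-1},\\ \gamma_k&\text{otherwise.}\end{cases}$$
Increase $k$ by one and go to Step 1.

---

Conditions (3) and (4) force $\tilde x^k$ and $x^{k+1}$ to lie in $\operatorname{dom}g$. We write
$$d^k=x^k-\tilde x^k,\qquad s^k=x^k-x^{k+1}=d^k+v^k,$$
and introduce the *linearized objective*
$$M_k(z)=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+g(z).$$
Inclusion (3) says that $s^k/t_k-\nabla f(x^k)\in\partial_{\varepsilon_k}g(\tilde x^k)$, and the first three terms of (4) add up to $M_k(x^{k+1})-M_k(\tilde x^k)$. Thus (3) and (4) read
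$$M_k(z)\ge M_k(\tilde x^k)+\frac{\langle s^k,z-\tilde x^k\rangle}{t_k}-\varepsilon_k\qquad\forall z\in\operatorname{dom}g, \tag{6}$$
$$M_k(\tilde x^k)\ge M_k(x^{k+1})+\frac{\theta_1\|v^k\|^2-\tau\|d^k\|^2}{t_k}+(1+\theta_2)\varepsilon_k. \tag{7}$$

**Remark 3.1 (Finite termination)** If the algorithm stops at iteration $k$, then $d^k=0$ and $s^k=v^k$. Adding (7) to (6) at $z=x^{k+1}$ gives $(\theta_1-1)\|v^k\|^2/t_k+\theta_2\varepsilon_k\le0$. Hence $v^k=0$ and $\varepsilon_k=0$, and $x^k$ is stationary by (3). Such a run can be continued forever with the triple $(x^k,0,0)$, which satisfies (3) and (4) for every stepsize. We therefore regard all runs as infinite.

## 4 Convergence of Algorithm 3.1 in the nonconvex case of (P)

As in [4], we impose the following condition on the smooth term.

**Assumption 2** *For all $x,y\in\operatorname{dom}g$, the function $h(\lambda)=\langle\nabla f(x+\lambda(y-x)),y-x\rangle$ is quasiconvex on $[0,1]$.*

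Call iteration $k$ a *reduction* if (5) holds. The first lemma counts the reductions.

**Lemma 4.1** *Under Assumption 1, there are only finitely many reductions. If $k^*$ is any index such that no $k\ge k^*$ is a reduction, then $\{t_k\}_{k\ge k^*}$ is nondecreasing and has a finite limit $t^*>0$.*

*Proof* At a reduction, (2) and (5) give $c_1/L_f\le t_{k+1}<(c_1/c_0)t_k$. At any other iteration, $t_k\le t_{k+1}\le e^{\gamma_k}t_k$. If $N_k$ reductions occur before iteration $k$, induction therefore gives (with $c_1/0=+\infty$)
$$0<\min\Big\{t_0,\frac{c_1}{L_f}\Big\}\le t_k\le t_0\,e^{\sum_{j=0}^\infty\gamma_j}\Big(\frac{c_1}{c_0}\Big)^{N_k}. \tag{8}$$
Since $c_1<c_0$, both $\{N_k\}$ and $\{t_k\}$ are bounded. From $k^*$ on, the stepsizes are nondecreasing, so they converge. ∎

Fix such a $k^*$; it is the index called $k_\ell^*$ in [4]. Put
$$a=\theta_1-\tfrac12,\qquad b=\tfrac12-\tau,\qquad R_k=\frac{a\|v^k\|^2+b\|d^k\|^2}{t_k}+\theta_2\varepsilon_k,$$
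so that $a>b>0$ and $R_k\ge0$. The second lemma provides an affine minorant of $M_k$.

**Lemma 4.2** *Under Assumptions 1 and 2, for all $k\ge k^*$ and $z\in\operatorname{dom}g$,*
$$M_k(z)\ge F(x^{k+1})+R_k+\frac{\langle s^k,z-x^k\rangle}{t_k}. \tag{9}$$

*Proof* Take $h$ as in Assumption 2 with $x=x^k$ and $y=x^{k+1}$. By the mean value theorem and quasiconvexity, for some $\lambda\in(0,1)$,
$$f(x^{k+1})-f(x^k)=h(\lambda)\le\max\{h(0),h(1)\}\le h(0)+A_1(x^k,x^{k+1}).$$
Here $h(0)=\langle\nabla f(x^k),x^{k+1}-x^k\rangle$. Since $A_1\le A_\ell$, (5) fails and $c_0\le\frac12$, we get
$$M_k(x^{k+1})\ge F(x^{k+1})-\frac{\|s^k\|^2}{2t_k}. \tag{10}$$
Add (6), (7) and (10), and write $z-\tilde x^k=(z-x^k)+d^k$:
$$M_k(z)\ge F(x^{k+1})+\frac{\langle s^k,d^k\rangle-\frac12\|s^k\|^2+\theta_1\|v^k\|^2-\tau\|d^k\|^2}{t_k}+\theta_2\varepsilon_k+\frac{\langle s^k,z-x^k\rangle}{t_k}.$$
This is (9), because $v^k=s^k-d^k$ gives $\langle s^k,d^k\rangle-\frac12\|s^k\|^2=\frac12\|d^k\|^2-\frac12\|v^k\|^2$. ∎

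We can now prove the main theorem. By (3), the residual
$$w^k:=\frac{s^k}{t_k}+\nabla f(\tilde x^k)-\nabla f(x^k)$$
belongs to $\nabla f(\tilde x^k)+\partial_{\varepsilon_k}g(\tilde x^k)$. This residual and the constant $\Gamma$ below are those of [4].

**Theorem 4.1** ([4, Theorem 4.1]) *Let Assumptions 1 and 2 hold, and set*
$$\Delta=F(x^{k^*})-F_*,\qquad\Gamma=\frac{t_{k^*}\,ab}{b+a(1+L_ft^*)^2}.$$
*Algorithm 3.1 has the following properties.*

*(i) The sequence $\{F(x^k)\}_{k\ge k^*}$ is nonincreasing and convergent. If $k\ge k^*$ and $x^k$ is not stationary, then $F(x^{k+1})<F(x^k)$.*

*(ii) Both $\sum_k\|x^k-\tilde x^k\|^2$ and $\sum_k\|x^k-x^{k+1}\|^2$ are finite.*

*(iii) Every cluster point of $\{x^k\}$ is stationary for (P).*

*(iv) For each $K\ge k^*$, some $i\in\{k^*,\dots,K\}$ satisfies*
$$\|w^i\|\le\sqrt{\frac{\Delta}{\Gamma(K-k^*+1)}}\qquad\text{and}\qquad\varepsilon_i\le\frac{\Delta}{\theta_2(K-k^*+1)}. \tag{11}$$
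*In particular, an $\eta$-approximate stationary point is found within $k^*+O(1/\eta^2)$ iterations.*

*Proof* Since $M_k(x^k)=F(x^k)$, taking $z=x^k$ in (9) and then telescoping gives
$$F(x^k)-F(x^{k+1})\ge R_k\quad(k\ge k^*),\qquad\sum_{k\ge k^*}R_k\le\Delta. \tag{12}$$

(i) By (12), the values are nonincreasing from $k^*$ on, so they converge to some $\hat F\ge F_*$. If $F(x^{k+1})=F(x^k)$ with $k\ge k^*$, then $R_k=0$, whence $s^k=d^k+v^k=0$. In that case (9) is exactly (1) at $x=x^k$.

(ii) For $k\ge k^*$ we have $\frac12\|s^k\|^2\le\|d^k\|^2+\|v^k\|^2\le t^*R_k/b$. The right-hand side is summable by (12).

(iii) Let $x^{k_j}\to\bar x$. As $F$ is closed, $F(\bar x)\le\hat F<\infty$. Thus $\bar x\in\operatorname{dom}g$, and (A2) gives $f(x^{k_j})\to f(\bar x)$ and $\nabla f(x^{k_j})\to\nabla f(\bar x)$. Also $s^k/t_k\to0$ by (ii) and Lemma 4.1. Dropping $R_k\ge0$ from (9) and passing to the limit along $k_j$, we obtain
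$$f(\bar x)+\langle\nabla f(\bar x),z-\bar x\rangle+g(z)\ge\hat F\ge F(\bar x)\qquad\forall z\in\operatorname{dom}g.$$
This is (1) at $x=\bar x$.

(iv) For $k\ge k^*$ we have $t_k\|w^k\|\le\|v^k\|+(1+L_ft^*)\|d^k\|$. The Cauchy–Schwarz inequality and $t_k\ge t_{k^*}$ give
$$\|w^k\|^2\le\frac1{t_k}\Big(\frac1a+\frac{(1+L_ft^*)^2}{b}\Big)\frac{a\|v^k\|^2+b\|d^k\|^2}{t_k}\le\frac{R_k}{\Gamma}.$$
Moreover $\varepsilon_k\le R_k/\theta_2$. By (12), some $i\in\{k^*,\dots,K\}$ has $R_i\le\Delta/(K-k^*+1)$, which proves (11). The point $\tilde x^i$ is an $\eta$-approximate stationary point as soon as
$$K-k^*+1\ge\Delta\max\Big\{\frac1{\Gamma\eta^2},\frac1{\theta_2\eta}\Big\}.\qquad∎$$

**Remark 4.1 (Relation to earlier proofs)**

(i) *The stepsizes.* In [4, Lemmas 4.1 and 4.2], convergence of $\{t_k\}$ is proved first, by splitting $\ln(t_{k+1}/t_k)$ into positive and negative parts and studying the two series. A subsequence argument then excludes infinitely many reductions. Estimate (8) keeps the lower bound of [4] and replaces both of these arguments. It adapts the count of unsuccessful iterations in [7] and [8, (10)] to stepsizes that may grow. It bounds the number of reductions explicitly but, like [4], gives no bound on $k^*$.

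(ii) *The main inequality.* The estimates added in Lemma 4.2 also occur in [4], where they are combined twice: for descent in Lemma 4.6, and for convex $f$ and an arbitrary comparison point in Lemma 5.1 (compare [3]). Keeping the linearization of $f$ in the inequality, as [2, Theorem 10.16] does for exact steps, makes the comparison point available without convexity. Inequality (9) then has the form of the stationarity condition (1). This removes the need for the error inequality and stopping characterization [4, Lemmas 4.4 and 4.5] in part (i), and for the closed graph property in part (iii). It also removes the second derivation in the convex case.

(iii) *The endpoint $c_0=\frac12$.* The bounds (49) and (51) of [4] divide by $\frac12-c_0$, although the algorithm permits $c_0=\frac12$ and the experiments use that value. The proof above covers it without a separate case.

## 5 Convergence of Algorithm 3.1 in the convex case of (P)

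**Assumption 3** *The function $f$ is convex.*

Under Assumption 3, each function $h$ in Assumption 2 is nondecreasing, hence quasiconvex, so Section 4 applies. Furthermore, $f$ lies above its linearizations. Hence $M_k\le F$, and by (1) every stationary point belongs to $S^*$.

**Theorem 5.1** ([4, Theorem 5.1]) *Under Assumptions 1 and 3, the iterates of Algorithm 3.1 converge to a point of $S^*$, and $F(x^K)-F_*=O(1/K)$.*

*Proof* For $z\in S^*$ put
$$E_k(z)=\|x^k-z\|^2+\sum_{j\ge k}\|s^j\|^2.$$
Adding a tail sum is the usual device for quasi-Fejér sequences; see [1]. The sum is finite and tends to zero by Theorem 4.1(ii). Expanding $\|x^k-s^k-z\|^2$ and using (9) with $M_k(z)\le F_*$, we find
$$E_{k+1}(z)-E_k(z)=2\langle s^k,z-x^k\rangle\le-2t_k\big(F(x^{k+1})-F_*\big)\le0\qquad(k\ge k^*). \tag{13}$$

Thus $\{x^k\}$ is bounded. It has a cluster point $\bar x$, which lies in $S^*$ by Theorem 4.1(iii). The nonincreasing sequence $\{E_k(\bar x)\}_{k\ge k^*}$ tends to zero along a subsequence, so it tends to zero. Therefore $x^k\to\bar x$.

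Finally, sum (13) over $k=k^*,\dots,K-1$ and use $t_k\ge t_{k^*}$ and $F(x^{k+1})\ge F(x^K)$:
$$F(x^K)-F_*\le\frac{E_{k^*}(z)}{2t_{k^*}(K-k^*)}\qquad(K>k^*).\qquad∎$$

## 6 Conclusions

Under the assumptions of [4], the convergence theory of NIPG1 and NIPG2 follows from the count (8) and the affine minorant (9). The count shows that the stepsize test is eventually never triggered. The minorant then gives all four assertions of the nonconvex theorem and, for convex $f$, convergence to a minimizer with an $O(1/K)$ rate in the objective. As in the original theorems, the rates are counted from the index $k^*$.
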